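# A SELF-DEFLATING METHOD FOR A CLASS OF NONLINEAR MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a symmetric positive definite operator and $N$ a nonlinear one. Suppose that, in the $M$-inner product, $I-M^{-1}N$ is strongly monotone with modulus one, and that its Lipschitz constant $\Lambda_0$ drops to $\Lambda\ge1$ in the directions orthogonal to one fixed subspace of dimension $\ell$. A method is derived which solves $Mu-N(u)=f$ to relative accuracy $\varepsilon$ with $O((\ell+\Lambda)\log(\Lambda_0/\varepsilon))$ applications of $M^{-1}N$. If the operator is the gradient of a potential which can be evaluated, $\Lambda$ may be replaced by $\sqrt\Lambda$. The bounds are global and require no derivatives of $N$. Neither the subspace nor $\ell$, $\Lambda$, $\Lambda_0$ need be known. If $2\le\Lambda\le\Lambda_0$, $\Lambda_0\ge10^5\ell^3$ and $\varepsilon$ is small, no deterministic method improves on either bound by more than a constant factor. For monotone convection–diffusion problems in $d$ dimensions, with convection of strength $A$, the number of Poisson solves grows at most like $A^{d/(d+1)}$, up to a logarithm, on every conforming mesh. The methods store all residuals and solve an auxiliary convex problem in each step.

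**1. Introduction.** We study the iterative solution of
$$Mu-N(u)=f, \tag{1.1}$$
where $M$ is linear, symmetric and positive definite, $N$ is nonlinear, and a fast solver for $M$ is at hand. Inner products and norms are those of the real Hilbert space $X$ whose inner product is defined by $M$. We put
$$F(v)=v-M^{-1}N(v)-M^{-1}f$$
and measure the work by the number of evaluations of $F$. The initial guess is zero. We assume that a solution $u$ exists and that
$$(F(v),v-u)\ge\|v-u\|^2, \tag{1.2}$$
$$\|F(v)-F(w)\|\le\Lambda_0\|v-w\|. \tag{1.3}$$
Condition (1.2) holds if $-N$ is monotone, and in particular if $N$ is linear and skew-symmetric. It implies $\|u\|\le\|F(0)\|$.

For linear, skew-symmetric $N$, the equation can be solved by the Lanczos method of Concus and Golub [5] and Widlund [20]. That method deflates outlying eigenvalues without being told where they are. If all but $\ell$ singular values of $I-M^{-1}N$ are at most $\Lambda$, then by [20, (3.7)] it reaches the relative accuracy $\varepsilon$ in
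$$\ell+O(\Lambda\log(\Lambda_0/\varepsilon))$$
steps. For an elliptic problem $M^{-1}N$ is typically compact, and this number can be far smaller than $\Lambda_0$. Widlund observed the effect for convection–diffusion equations, and he named nonlinear operators $N$ as the next subject for experiments. His proof rests on polynomials which vanish at the outlying eigenvalues, and it does not apply to such operators.

We show that the additive form of this bound survives. In place of a condition on singular values, we assume that there are a subspace $U$ of dimension at most $\ell$ and a number $\Lambda\ge1$ such that
$$\operatorname{dist}(h,U)\le\Lambda\|p\|+2\sqrt{\Lambda|(h,p)|},\qquad h=F(v)-F(w),\quad p=v-w. \tag{1.4}$$
The subspace must be the same for all $v$ and $w$. As we verify in § 3, each of the following conditions implies (1.4).

(i) The component of $F$ orthogonal to $U$ has Lipschitz constant $\Lambda$.

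(ii) $F$ is monotone on $X$, and $\|F(v+y)-F(v)\|\le\Lambda\|y\|$ for all $v$ and all $y\perp U$.

(iii) $F$ is the gradient of a convex function $E$ on $X$, and $E(v+y)\le E(v)+(F(v),y)+\Lambda\|y\|^2/2$ for all $v$ and all $y\perp U$.

Within $U$ the slope of $F$ may jump between $1$ and $\Lambda_0$ on arbitrarily small scales. The difficulty can therefore not be removed by a fixed preconditioner.

Two algorithms are derived in § 2. In § 3 we prove that, for $0<\varepsilon\le1/2$, the first needs
$$O\big((\ell+\Lambda)\log(\Lambda_0/\varepsilon)\big) \tag{1.5}$$
evaluations. The second applies when $F$ is the gradient of a function $E$ which can be evaluated and for which $E-\|\cdot\|^2/2$ is convex. It needs
$$O\big((\ell+\sqrt\Lambda)\log(\Lambda_0/\varepsilon)\big) \tag{1.6}$$
evaluations. The constants are absolute. Since the algorithms use none of $U$, $\ell$, $\Lambda$, $\Lambda_0$, the bounds hold for the best admissible pair $(\ell,\Lambda)$.

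In § 4 we show that both bounds are of optimal order among deterministic methods when $2\le\Lambda\le\Lambda_0$, $\Lambda_0\ge10^5\ell^3$ and $\varepsilon$ is small. In this range the price of nonlinearity is precisely that $\ell$ multiplies the logarithm. Elliptic problems are treated in § 5.

These results concern the number of evaluations in exact arithmetic. The algorithms have no short recurrence, our constants are large, and no numerical experiments are reported.

For linear problems, bounds of the above kind for conjugate gradients were given by Axelsson and Lindskog [1]; see Dereziński, Epperly and Meyer [6] for related lower bounds. For nonlinear problems, the extragradient method and its relatives need $O(\Lambda_0)$ evaluations per digit; see Korpelevich [10] and Nesterov and Scrimali [15]. Accelerated gradient methods need $O(\sqrt{\Lambda_0})$; see Nesterov [14], and Chen and Wei [4] for a gradient plus a linear skew-symmetric term. Cutting plane methods need a number proportional to the dimension of $X$; see Vaidya [19].

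The closest result known to us is that of Gladin, Alkousa and Gasnikov [7]. For convex problems with a known, possibly nonsmooth, block of $\ell$ variables, they nest an accelerated method inside Vaidya's. Up to logarithms this gives the product $\ell\sqrt\Lambda$, where (1.6) has the sum. Other hybrids of gradient and cutting plane methods are due to Bubeck and Lee [2] and Rodomanov and Nesterov [16]. Results which exploit the spectrum of a nonlinear problem, or learn its Jacobian, have been local or have involved the smoothness of the Jacobian; see Griewank [8], Jiang and Mokhtari [9] and Liu, Zhao, Xu, Yue and Fang [12].

We borrow several tools. These are Vaidya's combination of the volumetric and logarithmic barriers, the space dilation along differences of gradients of Shor [18], the estimate functions of [14] and [15], and the determinant potentials of quasi-Newton theory (see Byrd and Nocedal [3]). What is new is a way of coupling them under which their costs add.

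**2. Derivation of the algorithms.** We write $\|v\|_B=(v,Bv)^{1/2}$, and $aa^T$ for the operator $v\mapsto(a,v)a$. Determinants are taken only of operators which differ from the identity by finite rank. If $B$ is positive definite and $B-\lambda I$ has finite rank, then
$$\log\det\big((B+aa^T)/\lambda\big)=\log\det(B/\lambda)+\log\big(1+\|a\|_{B^{-1}}^2\big). \tag{2.1}$$

We maintain two metrics. The first, $B$, records the directions in which $F$ has been seen to vary rapidly, and is used to take steps. The second, $H$, records how well the solution has been localized. If a residual has comparable size in the two, a step which is safe for $B$ is long enough to be useful. If not, we use the residual as a cutting plane.

Let $R>0$ be a bound for $\|u\|$. The state of either algorithm consists of a number $\lambda>0$, a quadratic function $q$ with Hessian $\lambda I$, finitely many affine functions
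$$s_i(v)=1-(a_i,v-c_i),$$
and a symmetric operator $B$ such that $B-\lambda I$ has finite rank and
$$B\ge\lambda I+4\sum a_ia_i^T. \tag{2.2}$$
Initially $\lambda=R^{-2}$, $q(v)=\lambda\|v\|^2/2$, $B=\lambda I$, and there are no $s_i$. On the convex set
$$Z=\{v:\ \|v\|\le R,\ \ s_i(v)\ge1/2\ \text{for all } i\}$$
we define
$$\phi(v)=q(v)-\sum\log s_i(v),\qquad H(v)=\phi''(v)=\lambda I+\sum s_i(v)^{-2}a_ia_i^T,$$
$$V(v)=\phi(v)+\log\det(H(v)/\lambda)-\log\det(B/\lambda).$$
By (2.2),
$$H(v)\le B\quad\text{and}\quad V(v)\le\phi(v),\qquad v\in Z. \tag{2.3}$$

By the Cauchy–Binet formula, $\det(H(v)/\lambda)$ is a nonnegative combination of products of the functions $s_i^{-2}$. These products are logarithmically convex, and hence so is their sum. Thus $V-\phi$ is convex, and $V$ has a unique minimizer $c$ in $Z$, which we call the *center*. We put $m=V(c)$; initially $c=0$ and $m=0$. For a vector $g$ we write
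$$\rho=\rho(g)=\|g\|_{H(c)^{-1}}\ge\|g\|_{B^{-1}}.$$

Let $v\in Z$, $r=\|v-c\|_{H(c)}$ and $\tau_i=s_i(v)/s_i(c)-1$, so that $r^2=\lambda\|v-c\|^2+\sum\tau_i^2$. Put $\omega(\tau)=\tau-\log(1+\tau)$. The optimality of $c$ and the convexity of $V-\phi$ give
$$V(v)-m\ge\phi(v)-\phi(c)-(\phi'(c),v-c)=\tfrac12\lambda\|v-c\|^2+\sum\omega(\tau_i).$$
The quotient $\omega(\tau)/\tau^2=\int_0^1t(1+t\tau)^{-1}dt$ decreases for $\tau>-1$ and equals $1/2$ at zero. Since $|\tau_i|\le r$, we obtain
$$V(v)-m\ge\max\{\tfrac12\lambda\|v-c\|^2,\ \omega(r)\}, \tag{2.4}$$
$$H(v)\le(1-r)^{-2}H(c)\qquad\text{if } r<1. \tag{2.5}$$

The state is changed by three operations. Each preserves (2.2) and keeps the old center in $Z$. The subscript $+$ marks the new quantities.

*Dilation along $h\ne0$.* We put $B_+=B+hh^T/\|h\|_{B^{-1}}^2$. By (2.1),
$$m_+=m-\log2. \tag{2.6}$$

*Cut with $g\ne0$.* This is allowed when $\|g\|_{B^{-1}}\le\rho/10$. We put $a=g/(20\rho)$, append the function $s(v)=1-(a,v-c)$, and put $B_+=B+4aa^T$. We claim that
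$$m_+\ge m+4\cdot10^{-4}. \tag{2.7}$$
By (2.1), for $v\in Z_+$,
$$V_+(v)=V(v)-\log s(v)+\log\Big(1+\frac{\|a\|^2_{H(v)^{-1}}}{s(v)^2}\Big)-\log\big(1+4\|a\|^2_{B^{-1}}\big).$$
The last logarithm is at most $10^{-4}$. Since $s(v)\le1+r/20$, (2.4) gives
$$V(v)-\log s(v)\ge m+\psi(r),\qquad\psi(r)=\omega(r)-r/20 .$$
The convex function $\psi$ is smallest at $r=1/19$, where it exceeds $-0.0013$. For $r\ge1/8$ it exceeds $0.0009$, which suffices. For $r\le1/8$, (2.5) shows that the middle logarithm is at least
$$\log\Big(1+\frac{(7/8)^2}{400\,(161/160)^2}\Big)>0.0018 .$$
This proves (2.7).

*Accumulation of $(\eta,\gamma,g,y)$.* This is allowed when $\eta>0$ and $\eta\rho\le1/2$. We put
$$q_+(v)=q(v)+\eta\big[\gamma+(g,v-c)+\tfrac12\|v-y\|^2\big],\qquad\lambda_+=\lambda+\eta,\qquad B_+=B+\eta I.$$
Both $H(v)$ and $B$ increase by $\eta I$. The difference of their logarithmic determinants does not decrease, because its derivative with respect to $\eta$ is
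$$\operatorname{tr}\big[(H(v)+\eta I)^{-1}-(B+\eta I)^{-1}\big],$$
which is nonnegative by (2.3). It is this fact which lets us refine the scale $\lambda^{-1/2}$ without losing what the cuts have gained. By (2.4), and since $\min_{r\ge0}(\omega(r)-\eta\rho r)=\eta\rho+\log(1-\eta\rho)\ge-\eta^2\rho^2$,
$$m_+\ge m+\eta\gamma-\eta^2\rho^2. \tag{2.8}$$

Each step of the algorithms begins with a *trial* at a point $x$ with a step length $t$. We compute
$$g_0=F(x),\qquad y=x-tB^{-1}g_0,\qquad g_1=F(y),\qquad h=g_1-g_0 .$$
The trial *succeeds* if
$$\|h\|_{B^{-1}}\le\tfrac12\|g_0\|_{B^{-1}}. \tag{2.9}$$
If $g_0=0$, then $x=u$ and we stop. The step length is controlled by an integer $\theta$, initially $1$.

ALGORITHM 1. Repeat the following step. Make a trial with
$$x=c,\qquad t=\min\{\lambda/\theta,\ 1/\|g_0\|_{B^{-1}}\},$$
and put $g=g_1$.

(a) If the trial fails, dilate along $h$ and increase $\theta$ by one.

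(b) Otherwise, if $\|g\|_{B^{-1}}\le\rho/10$, cut with $g$.

(c) Otherwise accumulate $(\eta,\gamma,g,y)$ with $\eta=t/400$ and $\gamma=(g,c-y)$. If $t$ was equal to $\lambda/\theta$, replace $\theta$ by $\max\{1,\theta-1\}$.

The approximation $u^{(k)}$ is the center after $k$ steps.

When $F$ is the gradient of $E$, we also keep a point $z$, initially zero.

ALGORITHM 2. Take $R=\|F(0)\|$ and repeat the following step. Put $\eta_0=\lambda/(30\theta)$, make a trial with
$$x=\frac{\lambda z+2\eta_0c}{\lambda+2\eta_0},\qquad t=\lambda/\theta^2,$$
and put $g=g_0$.

(a) If the trial fails, dilate along $h$ and increase $\theta$ by one.

(b) Otherwise, if $\|g\|_{B^{-1}}\le\rho/10$ and $(g,x-c)\le\rho/500$, cut with $g$.

(c) Otherwise accumulate $(\eta,\gamma,g,x)$ with
$$\eta=\min\{\eta_0,\ 1/(1000\rho)\},\qquad\gamma=E(x)+(g,c-x).$$
Replace $z$ by $y$ if $E(y)<E(z)$. If $\eta=\eta_0$, replace $\theta$ by $\max\{1,\theta-1\}$.

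The approximation $u^{(k)}$ is the point $z$ after $k$ steps.

As in a Krylov method, all these points lie in the span of the values of $F$ already computed. Indeed, by induction, the orthogonal projection onto this span maps $Z$ into itself and does not increase $V$. The center after $k$ steps thus solves a convex problem in at most $2k$ variables, and finding it requires no evaluation of $F$.

**3. Results on convergence.** In this section and the next, $C$ denotes absolute constants.

THEOREM 1. *Let $F(u)=0$ and $\|u\|\le R$, and let (1.2)–(1.4) hold for $\|v\|,\|w\|\le2R$. Then the iterates of Algorithm 1 satisfy*
$$\|u^{(k)}-u\|\le2\Lambda_0R\sqrt{k+1}\,\exp\Big(-\frac{k}{C(\ell+\Lambda)}\Big). \tag{3.1}$$

THEOREM 2. *Let $F$ be the gradient of $E$, let $E-\|\cdot\|^2/2$ be convex, and let (1.3) and (1.4) hold on $X$. Then the iterates of Algorithm 2 satisfy (3.1) with $\ell+\sqrt\Lambda$ in place of $\ell+\Lambda$.*

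Condition (1.4) always holds with $\ell=0$ and $\Lambda=\Lambda_0$. We may therefore assume that $\ell+\Lambda$, or $\ell+\sqrt\Lambda$, is at most $\Lambda_0$. Since $\|F(0)\|\le\Lambda_0\|u\|$, the theorems with $R=\|F(0)\|$ give (1.5) and (1.6).

We call a step of type (c) a *growth step* if $t=\lambda/\theta$ in Algorithm 1, or if $\eta=\eta_0$ in Algorithm 2. Such a step multiplies $\lambda$ by at least $1+1/(400\theta)$. The other steps of types (b) and (c) are called *productive*. For each algorithm we first find a quantity $\Omega$ with the following property.

(P) *Initially $\Omega\le1$, and always $\Omega\ge\lambda\|u^{(k)}-u\|^2/2$. A dilation increases $\Omega$ by $\log2$, a growth step does not increase it, and a productive step decreases it by at least $10^{-6}$.*

For Algorithm 1 we take $\Omega=\phi(u)-m$, which initially is at most $1/2$. All evaluations take place in the ball of radius $2R$, because $\|c\|\le R$ and
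$$\|y-c\|\le\lambda^{-1/2}\|y-c\|_B\le\lambda^{-1/2}\le R.$$
If the trial succeeds, (2.9) gives
$$\tfrac12\|g_0\|_{B^{-1}}\le\|g\|_{B^{-1}}\le\tfrac32\|g_0\|_{B^{-1}}, \tag{3.2}$$
$$(g,c-y)=\tfrac t2\big(\|g\|^2_{B^{-1}}+\|g_0\|^2_{B^{-1}}-\|h\|^2_{B^{-1}}\big)\ge\tfrac t2\|g\|^2_{B^{-1}}. \tag{3.3}$$
By (3.3) and (1.2), $(g,c-u)\ge0$. A cut therefore has $s(u)\ge1$. It keeps $u$ in $Z$ and does not increase $\phi(u)$, and by (2.7) it decreases $\Omega$ by at least $4\cdot10^{-4}$.

In a step of type (c) we have $\rho<10\|g\|_{B^{-1}}$. Hence $\eta\rho\le15/400$ by (3.2), and the accumulation is allowed. The function added to $q$ is $\eta[(g,v-y)+\|v-y\|^2/2]$, which by (1.2) is nonpositive at $u$. By (3.3), $\gamma\ge t\rho^2/200=2\eta\rho^2$, so that by (2.8) $\Omega$ decreases by at least $\eta^2\rho^2$. If the step is productive, then $t=1/\|g_0\|_{B^{-1}}$, and (3.2) gives $\eta\rho\ge1/800$. The remaining assertions of (P) follow from (2.3), (2.4) and (2.6).

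For Algorithm 2 we may assume that $E(u)=0$, since an additive constant affects no decision. We take
$$\Omega=\phi(u)-m+\lambda E(z).$$
Strong convexity gives $\|v-u\|^2/2\le E(v)\le\|F(v)\|^2/2$. Thus $\Omega\le1$ initially, and the lower bound in (P) holds as long as $u\in Z$. In a cut, $(g,x-u)\ge0$, and hence
$$s(u)\ge1-(a,x-c)\ge1-10^{-4}.$$
The point $u$ therefore stays in $Z$, and $\phi(u)$ increases by less than $2\cdot10^{-4}$. By (2.7), $\Omega$ decreases by at least $2\cdot10^{-4}$.

For a step of type (c) we will show that
$$(\lambda+\eta)E(z_+)\le\lambda E(z)+\eta\gamma-2\eta^2\rho^2. \tag{3.4}$$
Convexity and (2.9) give
$$E(x)-E(y)\ge(g_1,x-y)\ge\tfrac t2\|g\|^2_{B^{-1}}. \tag{3.5}$$
Convexity and the identity $\lambda(x-z)=2\eta_0(c-x)$ give
$$\lambda E(x)\le\lambda E(z)+2\eta_0(g,c-x), \tag{3.6}$$
that is, $(\lambda+2\eta_0)E(x)\le\lambda E(z)+2\eta_0\gamma$.

One of the two conditions in (b) fails. Suppose first that $\|g\|_{B^{-1}}>\rho/10$, and put $\kappa=\eta/(2\eta_0)$. Since $E(z_+)=\min\{E(z),E(y)\}$,
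$$\begin{aligned}(\lambda+\eta)E(z_+)&\le(1-\kappa)\lambda E(z)+\kappa(\lambda+2\eta_0)E(y)\\&\le\lambda E(z)+\eta\gamma-\kappa\lambda t\rho^2/200 .\end{aligned}$$
Here $\lambda t=900\eta_0^2$, so the subtracted term is $\frac94\eta\eta_0\rho^2\ge2\eta^2\rho^2$. Suppose next that $(g,x-c)>\rho/500$. By (3.5) and (3.6),
$$(\lambda+\eta)E(z_+)\le(\lambda+\eta)E(x)\le\lambda E(z)+\eta\gamma-(2\eta_0-\eta)(g,x-c).$$
The subtracted term is now at least $\eta\rho/500\ge2\eta^2\rho^2$. This proves (3.4).

The function added to $q$ is $\eta[E(x)+(g,v-x)+\|v-x\|^2/2]$, which is nonpositive at $u$ by strong convexity. By (2.8) and (3.4), $\Omega$ decreases by at least $\eta^2\rho^2$, and this equals $10^{-6}$ in a productive step. Thus (P) holds for both algorithms.

We next count the dilations. This is the only place where (1.3) and (1.4) are used. Let $j=1$ or $2$ be the number of the algorithm, so that $t\le\lambda/\theta^j$, and put
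$$\Theta=\lceil(32\Lambda)^{1/j}\rceil .$$
Let $P$ be the orthogonal projection onto $U$, let $\hat B=B+\lambda\Lambda_0^2P$, and put
$$\Psi=\log\det(\hat B/\lambda)-\log\det(B/\lambda)=\log\det\big(I+\lambda\Lambda_0^2PB^{-1}P\big)\ge0 .$$
Initially $\Psi\le\ell\log(1+\Lambda_0^2)$. The second expression shows that an increase of $B$ does not increase $\Psi$. It also shows that an accumulation increases $\Psi$ by at most $\ell\log(\lambda_+/\lambda)$.

Consider a dilation made with $\theta\ge\Theta$. Put $p=y-x$ and $\nu=\|h\|_{B^{-1}}$. Since the trial failed,
$$\|p\|_B=t\|g_0\|_{B^{-1}}<2t\nu\le\frac{\lambda\nu}{16\Lambda}.$$
Therefore $\|p\|\le\sqrt\lambda\,\nu/(16\Lambda)$ and $|(h,p)|\le\lambda\nu^2/(16\Lambda)$. By (1.4) and (1.3),
$$\operatorname{dist}(h,U)\le\tfrac9{16}\sqrt\lambda\,\nu,\qquad\|h\|/\Lambda_0\le\tfrac1{16}\sqrt\lambda\,\nu .$$
Since $\hat B\ge\lambda(I+\Lambda_0^2P)$,
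$$\|h\|^2_{\hat B^{-1}}\le\lambda^{-1}\big(\operatorname{dist}(h,U)^2+\|h\|^2/\Lambda_0^2\big)<\nu^2/3 .$$
By (2.1), the dilation decreases $\Psi$ by at least $\log2-\log(4/3)>1/3$.

Let $T=\log(\lambda R^2)$ after $k$ steps. We have shown that at most $3\ell(T+\log(1+\Lambda_0^2))$ of these steps are dilations with $\theta\ge\Theta$. Each of the other dilations increases $\min\{\theta,\Theta\}$ by one. This quantity decreases only in growth steps with $\theta\le\Theta$, and then by at most one. There are at most $800\,\Theta T$ such steps, since each increases $\log\lambda$ by at least $1/(800\,\Theta)$. The total number $n_d$ of dilations therefore satisfies
$$n_d\le3\ell\big(T+\log(1+\Lambda_0^2)\big)+\Theta(1+800T). \tag{3.7}$$

The other steps are now easily counted. There are at most $n_d$ growth steps with $\theta\ge2$, because each of them lowers $\theta$, and at most $800T$ with $\theta=1$. By (P) there are at most $10^6(1+n_d)$ productive steps. Since $\Lambda_0\ge1$, (3.7) yields
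$$k\le C(\ell+\Lambda^{1/j})\big(T+\log(2\Lambda_0^2)\big).$$
Property (P) also gives
$$\|u^{(k)}-u\|^2\le2(k+1)R^2e^{-T}.$$
Eliminating $T$ proves Theorems 1 and 2.

We return to the conditions (i)–(iii) of § 1. That (i) implies (1.4) is immediate. Under (ii) we have, for $y\perp U$,
$$0\le(F(v+y)-F(w),p+y)\le(h,p)+(h,y)+\Lambda\|y\|(\|p\|+\|y\|).$$
Choose $y$ of length $s$, opposite to $(I-P)h$. Then $\operatorname{dist}(h,U)\le\Lambda\|p\|+\Lambda s+(h,p)/s$, and minimizing over $s$ gives (1.4). Under (iii),
$$E(w)+(F(w),p+y)\le E(v+y)\le E(v)+(F(v),y)+\Lambda\|y\|^2/2 .$$
The choice $y=-(I-P)h/\Lambda$ gives
$$\operatorname{dist}(h,U)^2/(2\Lambda)\le E(v)-E(w)-(F(w),p).$$
Exchanging $v$ and $w$ and adding, we find $\operatorname{dist}(h,U)^2\le\Lambda(h,p)$.

We note finally that the centers need not be computed exactly. After $k$ steps it is enough to find $c\in Z$ with $(V'(c),v-c)\ge-(k+2)^{-2}$ for all $v\in Z$. With $m=\min V$, the inequalities (2.4), (2.7) and (2.8) then lose at most $(k+2)^{-2}$. These losses are summable, so only the constants in (3.1) change.

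**4. Lower bounds.** A deterministic method may evaluate $F$ at arbitrary points, each depending on the earlier answers, and it may know $\ell$, $\Lambda$ and $\Lambda_0$.

THEOREM 3. *Let $X$ have infinite dimension, and let $2\le\Lambda\le\Lambda_0$ and $10^5\ell^3\le\Lambda_0$. For every deterministic method which makes $k$ evaluations there is an operator $F$, with $F-I$ monotone, with (1.3) and (1.4) valid on $X$ and with $\|u\|\le1$, for which the output $\tilde u$ satisfies*
$$\|\tilde u-u\|\ge C^{-1}\exp\big(-Ck/(\ell+\Lambda)\big).$$
*The same holds, with $\ell+\sqrt\Lambda$ in place of $\ell+\Lambda$, for the gradients of Theorem 2, even if the values of $E$ are supplied.*

For $\varepsilon\le1/(C\Lambda_0)$ this matches (1.5) and (1.6) up to a constant factor. We give one example for each of the two terms, and use the one whose term is larger. Both adapt the resisting oracles of Nemirovsky and Yudin [13].

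The first example is linear and standard. Put $\beta=\Lambda-1$. With respect to an orthonormal sequence $e_1,e_2,\dots$, let $L$ be the tridiagonal Toeplitz operator with rows
$$(\beta/2,\ 1,\ -\beta/2)\qquad\text{or}\qquad(-\beta/4,\ 1+\beta/2,\ -\beta/4), \tag{4.1}$$
the latter in the gradient case. Let $L=I$ on the orthogonal complement of the sequence. Then $L-I$ is monotone and $\|L\|\le\Lambda$. Let $u$ be the unit vector proportional to $\sum\zeta^ie_i$, where respectively
$$\zeta=\beta^{-1}-\sqrt{1+\beta^{-2}}\qquad\text{or}\qquad\zeta=(\sqrt\Lambda-1)/(\sqrt\Lambda+1).$$
Then $Lu$ is a multiple of $e_1$, and we put $F(v)=L(v-u)$.

We choose the $e_i$ as the method proceeds, so that the $i$th query lies in the span of $e_1,\dots,e_{2i}$. Its answer is then determined by $e_1,\dots,e_{2i+1}$. Treating the output as one more query, we obtain $\|\tilde u-u\|\ge|\zeta|^{2k+2}$. Since $|\zeta|$ is at least $\exp(-C/\Lambda)$ or $\exp(-C/\sqrt\Lambda)$ respectively, this is the required bound.

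The second example is nonlinear. Let $n=\ell\ge1$, and on $\mathbb R^n$ put
$$Q(x)=\|x\|^2/(200n),\qquad\delta=1/(10n).$$
A *stage* is an ordered basis $w_1,\dots,w_n$ of signed coordinate vectors. With it we associate $w=\sum w_i$ and the functions
$$G_i(x)=Q(x)+\max\Big\{|x|_\infty-2,\ \max_{1\le j\le i}\big((w_j,x)-j\delta\big)\Big\},\qquad0\le i\le n.$$
Put $\Phi_0=G_0=Q+|x|_\infty-2$. Given a first stage, and a function $\Phi_J$ built from $J$ later stages, put
$$\Phi_{J+1}=\max\{G_n,\hat\Phi_J\},\qquad\hat\Phi_J(x)=-\tfrac12+\tfrac1{100}\Phi_J(10(x+w)).$$
By induction, $\Phi_J-Q$ is convex and $-2\le\Phi_J\le Q+|x|_\infty$. For the upper bound, the induction hypothesis gives
$$\hat\Phi_J(x)-Q(x)\le0.11|x|_\infty-0.395\le\max\{-0.15,\ |x|_\infty-2\}. \tag{4.2}$$
The minimizers $x_J$ of these functions satisfy
$$x_0=0,\qquad x_{J+1}=-w+x_J/10,\qquad|x_J|_\infty\le10/9. \tag{4.3}$$
Indeed, the point $-w+x_J/10$ minimizes $\hat\Phi_J$, and there $G_n<-0.8<-0.52\le\hat\Phi_J$.

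Let $J=\lceil k/n\rceil$ and $\Phi=\Phi_{J+1}$, and form the Moreau envelope
$$E(v)=\min_x\big\{\Phi(x)+400n^2\|x-v\|^2\big\}. \tag{4.4}$$
It has the same minimizer as $\Phi$. Its gradient has Lipschitz constant $800n^2$, and its modulus of strong convexity is at least $800n^2/(1+80000n^3)$. The value and the gradient of $E$ at $v$ are determined by the minimizing point in (4.4) and the value of $\Phi$ there.

We answer $n$ queries in each stage, fixing $w_i$ at the $i$th of them. Passing to the variables of the next stage multiplies lengths by $10$ and values by $100$, which leaves the penalty in (4.4) unchanged. We may thus work in the variables of the current stage. Let $\Gamma_i$ be the maximum of $G_i$ and the functions $G_n$ of the earlier stages. It is a minorant of $\Phi$.

Given the $i$th query $v$, let $p$ be the minimizing point in (4.4) with $\Gamma_{i-1}$ in place of $\Phi$. Among the unused coordinates take one for which $|p_j|$ is largest, and let $w_i$ be its coordinate vector, signed so that $(w_i,p)\ge0$. Let $p'$ be the minimizing point for $\Gamma_i$. Since $0\le\Gamma_i-\Gamma_{i-1}\le2$, the strong convexity of the two minimized functions gives $800n^2\|p-p'\|^2\le2$. Thus $\|p-p'\|\le\delta/2$. Whatever the later choices, we then have
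$$(w_j,p')-j\delta\le(w_i,p')-i\delta\quad(j>i),\qquad(w_i,p')-i\delta\ge-0.15 .$$
Together with (4.2), this shows that $\Phi(p')=\Gamma_i(p')$. Hence $p'$ is also the minimizing point for $\Phi$, and the answer does not depend on the later choices.

After $k$ queries the last stage is still free. By (4.3), the choices $w=\pm(1,\dots,1)$ in that stage give minimizers which are $2\cdot10^{-J}\sqrt n$ apart and have norms at most $10\sqrt n/9$. We rescale lengths so that these norms are at most one. We rescale $E$ so that its modulus of convexity is at least one, with a Lipschitz constant of the gradient of at most $10^5n^3$. We then identify $\mathbb R^n$ with a subspace $U$ of $X$ and add $\|(I-P)v\|^2/2$. Condition (i) holds with $\Lambda=1$, and for one of the two choices
$$\|\tilde u-u\|\ge0.9\cdot10^{-\lceil k/\ell\rceil}.$$
This proves Theorem 3.

In the second example $F-I$ has its range in a fixed finite dimensional space. The superlinear bound of [20] for compact linear operators therefore has no counterpart which is uniform over this class of Lipschitz operators.

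**5. Elliptic problems.** In this section the constants may depend on the region. Consider
$$-\operatorname{div}\alpha(x,\nabla u)+A\,b(x)\cdot\nabla u+\sigma(x,u)=f \tag{5.1}$$
in a bounded region of $\mathbb R^d$, with zero Dirichlet data and measurable coefficients. We assume that $A\ge0$, $|b|\le1$, $\operatorname{div}b=0$, $\alpha(x,0)=0$ and $\sigma(x,0)=0$. The flux $\alpha(x,\cdot)$ is strongly monotone with modulus one and has Lipschitz constant $\alpha_1$. The reaction $\sigma(x,\cdot)$ is nondecreasing and has Lipschitz constant $D$. Neither need be differentiable.

Let $X$ be $H_0^1$ or any conforming Galerkin subspace, and let $M$ be the negative Laplacian. An evaluation of $F$ then costs one Poisson solve. The convective term is skew-symmetric, so (1.2) holds, and $\Lambda_0\le C(\alpha_1+A+D)$.

Let $U$ be spanned by the first $\ell$ eigenfunctions of the Laplacian on $X$, or let $U=X$ if there are fewer. Galerkin eigenvalues are no smaller than the exact ones, and the $i$th exact eigenvalue is at least $i^{2/d}/C$; see Li and Yau [11]. A unit vector $y\perp U$ therefore has $\|y\|_{L^2}\le\kappa=C(\ell+1)^{-1/d}$. With $\tilde\sigma=\sigma(\cdot,v)-\sigma(\cdot,w)$ we have $\int\tilde\sigma^2\le D\int\tilde\sigma p\le D(h,p)$, and hence
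$$(h,y)\le(\alpha_1+A\kappa)\|p\|+\kappa\sqrt{D(h,p)} .$$
Thus (1.4) holds with $\Lambda=\alpha_1+A\kappa+D\kappa^2$. We take $\ell=\lceil A^{d/(d+1)}+D^{d/(d+2)}\rceil$. By Theorem 1, Algorithm 1 reaches the relative accuracy $\varepsilon$ with
$$O\Big(\big(\alpha_1+A^{d/(d+1)}+D^{d/(d+2)}\big)\log\frac{\alpha_1+A+D}{\varepsilon}\Big) \tag{5.2}$$
Poisson solves, on every mesh. The extragradient bound has $\alpha_1+A+D$ in place of the first factor. If $A=0$ and $\alpha(x,\cdot)$ is a gradient, Algorithm 2 reduces that factor to $\sqrt{\alpha_1}+D^{d/(2d+2)}$, against $\sqrt{\alpha_1+D}$ for accelerated gradient methods.

For $d=1$ and $2$ the exponents of $A$ in (5.2) are $1/2$ and $2/3$. They may be compared with the values $0.60$ and $0.69$ which Widlund measured for linear problems.

The exponent cannot be lowered by a deterministic method for the class of all operators which satisfy (1.2), and (1.4) with $\Lambda=1+A(\ell+1)^{-1/d}$ for every $\ell$. To see this, take the $n\times n$ section of the first matrix in (4.1), with $\beta=n=\lfloor A^{d/(d+1)}\rfloor$ and right-hand side $e_1$. Read from the last one, the moduli of the components of $u$ are proportional to the numbers
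$$\pi_0=1,\qquad\pi_1=2/n,\qquad\pi_{i+1}=\pi_{i-1}+2\pi_i/n .$$
These are at most $e^2$, and at least one for even $i$. The argument of § 4 then leaves a fixed fraction of the error as long as $2k+2\le n/2$.

Theorem 1 needs (1.2) only relative to the solution, and all its assumptions only on a ball. It therefore applies to some operators which are not monotone. Consider the steady Navier–Stokes equations with unit viscosity in a bounded region of $\mathbb R^3$, with no-slip walls. Let $M$ be the Stokes operator. The energy identity gives $\|u\|\le R=\|M^{-1}f\|$. Suppose that $u$ is energy stable in the sense of Serrin [17], with a known margin $0<\mu\le1$:
$$\|v\|^2+\int(v\cdot\nabla u)\cdot v\ge\mu\|v\|^2\qquad\text{for all } v\in X .$$
This is precisely (1.2) for $F/\mu$.

Let $U$ be spanned by the first $\ell$ Stokes eigenfunctions, whose eigenvalues are no smaller than those of the vector Laplacian. For a unit vector $y\perp U$, interpolation between $L^2$ and $L^6$ gives $\|y\|_{L^3}\le C(\ell+1)^{-1/6}$. On the ball of radius $2R$,
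$$\Big|\int(p\cdot\nabla v+w\cdot\nabla p)\cdot y\Big|\le CR\,\|p\|\,\|y\|_{L^3}.$$
Thus $F/\mu$ satisfies (i) with $\Lambda=(1+CR(\ell+1)^{-1/6})/\mu$, and (1.3) with $\Lambda_0=C(1+R)/\mu$. We take $\ell=\lceil(R/\mu)^{6/7}\rceil$. Started from rest, Algorithm 1 applied to $F/\mu$ then reaches the error $\varepsilon R$ with
$$O\Big(\big(\mu^{-1}+(R/\mu)^{6/7}\big)\log\frac{1+R}{\mu\varepsilon}\Big)$$
Stokes solves.
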